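# Rate of convergence of the duality bound method for partly convex programs with few constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the branch and bound algorithm that solves a partly convex program with $m$ constraints by subdividing the space of the $n$ nonconvex variables and computing Lagrangian bounds. The domains are compact, and the data are Lipschitz and semiconcave in the nonconvex variables. Rectangular subdivision may need order $\varepsilon^{-n}$ sets to reach accuracy $\varepsilon$. We construct convex partitions for which any exponent above $(n+\lfloor (m+1)^2/4\rfloor)/2$ suffices, whatever the number of convex variables. No constraint qualification is needed if accuracy is measured against a penalized or an $\varepsilon$-relaxed problem. Under an exact penalty and a dual growth condition, the exponent $(n+m)/2$ suffices up to a logarithmic factor. In the worst case no convex partition achieves an exponent below $(n+\min\{n,m\})/2$. The bounds count partition sets, not the work of constructing them.

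**Key words:** Partly convex programming, Lagrangian bounds, Branch and bound, Rate of convergence, Macbeath regions.

## 1. Introduction

The duality gap of a partly convex program can be reduced by subdividing only the domain of the nonconvex variables. This principle was developed by Ben-Tal et al. (1994), Dür and Horst (1997) and Dür (2001). Thoai (2002, Theorem 1) showed that an exhaustive sequence of partition sets in the resulting algorithm leads to an optimal solution, provided that there is no duality gap at the limit point. Tuy (2005, 2007) re-examined this theory, corrected errors in the literature and gave rigorous convergence conditions.

These results do not say how many partition sets are needed. The closest quantitative work is that of Kannan and Barton (2018). They show that reduced-space bounds, including those of Dür and Horst, are of first order under suitable assumptions, and they obtain second order at certain points under a separability assumption. First-order bounds give accuracy $\varepsilon$ with $O(\varepsilon^{-n})$ sets. We know of no smaller exponent in the literature on this algorithm for general smooth partly convex programs.

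In this article we show that, for fixed $m$ and large $n$, a suitable subdivision almost halves the exponent. Put

$$\kappa=\Big\lfloor \frac{(m+1)^2}{4}\Big\rfloor,\qquad \theta_0=\frac{n+\min\{n,\kappa\}}2,\qquad \theta_1=\frac{n+\min\{n,m\}}2 .$$

For data that are Lipschitz and semiconcave in the nonconvex variables, Theorem 1 adds to Thoai's conclusion a rate $N^{-1/\theta}$ for the penalized problem. Here $N$ is the number of partition sets and $\theta>\theta_0$ is arbitrary. Theorem 2 reaches $\theta_1$, up to a logarithm, under an exact penalty and a growth condition. Theorem 3 treats the $\varepsilon$-relaxed problem without either condition. Theorem 4 shows that $\theta_1$ cannot be improved, and that rectangles cannot improve on $n$. Note that $\theta_0=\theta_1$ for $m\le2$.

Several tools are borrowed. The exponent $n/2$ for approximating a single convex function goes back to Dudley (1974). We use the regions of Macbeath (1952) and their stability (Ewald et al., 1970). We count them by a volume product, following Arya et al. (2012, 2019), and we cover with them as one does for slowly varying metrics (Hörmander, 1983, Section 1.4). The new step is to build a small family of convex functions whose Macbeath regions control the nearly optimal multipliers.

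Section 2 describes the problem and the algorithm. Section 3 contains the results and their proofs, and Section 4 gives some conclusions.

## 2. Preliminaries

Let $n,m\ge1$. Let $X,\overline X\subset\mathbb R^n$ and $Y\subset\mathbb R^p$ be compact convex sets with $X\subset\operatorname{int}\overline X$. We consider

$$v^*=\min\{F(x,y):\ G_i(x,y)\le0\ (i=1,\dots,m),\ x\in X,\ y\in Y\},\tag{P}$$

where $F,G_i:\overline X\times Y\to\mathbb R$ are convex and lower semicontinuous in $y$. Throughout, (P) is feasible and the following holds.

**(A1)** There are $L,K\ge0$ such that, for all $y\in Y$ and $H\in\{F,G_1,\dots,G_m\}$, the function $H(\cdot,y)$ is $L$-Lipschitz and $H(\cdot,y)-K|\cdot|^2$ is concave on $\overline X$.

Data of class $C^2$ near $\overline X\times Y$ satisfy (A1). The duality bound of a set $S\subset X$ is

$$\mu(S)=\sup_{\sigma\ge0}\ \inf\Big\{F(x,y)+\sum_{i=1}^m\sigma_iG_i(x,y):\ x\in S,\ y\in Y\Big\}.$$

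ALGORITHM. Begin with the list $\{X\}$. At iteration $k\ge0$, select a set $S^k$ in the list with the least bound, and put $\mu_k=\mu(S^k)$. Stop if a feasible point with value at most $\mu_k$ is known. Otherwise replace $S^k$ by finitely many disjoint convex sets whose union is $S^k$, and compute their bounds.

Fathomed sets are simply left in the list, which is therefore always a partition of $X$. The sequence $\mu_k$ is nondecreasing and $\mu_k\le v^*$. We denote by $N_k$ the number of sets generated before the subdivision of $S^k$, including $X$.

Our partition processes are given by finite partitions $\mathcal P_0=\{X\},\mathcal P_1,\dots$ of $X$ into convex sets, each refining the preceding one. A set generated as a member of $\mathcal P_j$ has *depth* $j$, and it is divided into the members of $\mathcal P_{j+1}$ that it contains. The process is *exhaustive* if the largest diameter in $\mathcal P_j$ tends to zero.

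It is convenient to normalize the multipliers. Let $\Delta=\{(\lambda_0,\dots,\lambda_m)\ge0:\sum_i\lambda_i=1\}$, viewed as a convex body in $\mathbb R^m$ through the coordinates $\lambda_1,\dots,\lambda_m$. For functions $H_0,\dots,H_m$ with the properties assumed of $F$, define

$$\varphi(x,\lambda)=\min_{y\in Y}\sum_{i=0}^m\lambda_iH_i(x,y),\qquad \psi(x)=\max_{\lambda\in\Delta}\varphi(x,\lambda)=\min_{y\in Y}\max_iH_i(x,y).\tag{1}$$

The last equality is the minimax theorem (Sion, 1958). The function $\varphi$ is bounded on $\overline X\times\Delta$. The error of a multiplier and the set of $r$-optimal multipliers are

$$e(x,\lambda)=\psi(x)-\varphi(x,\lambda),\qquad \Lambda(x,r)=\{\lambda\in\Delta: e(x,\lambda)\le r\}.$$

Our main choice, for a fixed $\rho>0$, is

$$H_0=F,\qquad H_i=F+\rho G_i\quad(i=1,\dots,m).\tag{2}$$

Then $\max_iH_i$ is the penalty function $\Phi_\rho=F+\rho G^+$, where $G^+=\max\{0,G_1,\dots,G_m\}$. Moreover, $\mu(S)\ge\inf_S\varphi(\cdot,\lambda)$ for every $\lambda\in\Delta$.

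Each partition set $S$ will come with a vector $\lambda_S\in\Delta$. Let $x_S$ minimize $\varphi(\cdot,\lambda_S)$ on the closure of $S$, and let $y_S$ minimize $\Phi_\rho(x_S,\cdot)$ on $Y$. Among the points $(x_S,y_S)$ of the $N_k$ sets generated so far, let $(x^k,y^k)$ have the least value of $\Phi_\rho$.

Two further assumptions, which refer to the choice (2), are used only where stated. Let $X^*$ be the set of $x$-components of optimal solutions of (P).

**(A2)** There is $\rho'\in[0,\rho)$ with $\min_{X\times Y}\Phi_{\rho'}=v^*$.

**(A3)** There is a constant $\Gamma$ such that, for all $x$ in a neighborhood of $X^*$,

$$\operatorname{diam}\Lambda(x,r)\le\Gamma\sqrt r\qquad(r>0).\tag{3}$$

We shall use John's (1948) theorem: every convex body in $\mathbb R^d$ contains an ellipsoid whose dilation by $d$ about its center contains the body. For symmetric bodies the factor $\sqrt d$ suffices.

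## 3. Convergence of the algorithm

We seek small convex partitions such that, on each set, a single multiplier is nearly optimal at every point. In Lemmas 1–7 the functions $H_i$ need not have the form (2). The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,m,X,\overline X$, the constants $L,K$ of the $H_i$, and a bound on $|\varphi|$.

Put $h_i(x,y)=K|x|^2-H_i(x,y)$ and

$$f(x,\lambda)=K|x|^2-\varphi(x,\lambda)=\max_{y\in Y}\sum_i\lambda_ih_i(x,y),\qquad w(x)=\min_{\lambda\in\Delta} f(x,\lambda).$$

Then $f$ is convex in each argument separately, and $e=f-w$. After dividing all $H_i$ by a constant, we may assume in the lemmas that the $h_i(\cdot,y)$ are $1$-Lipschitz and that $e\le1$.

Let $u$ be convex and Lipschitz on $\overline X$, and equal to $+\infty$ elsewhere. For $x\in\operatorname{int}\overline X$ and $r>0$ put

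$$Du(x,d)=u(x+d)+u(x-d)-2u(x),\qquad B(u,x,r)=\{d: Du(x,d)\le r\}.$$

The Macbeath region $B(u,x,r)$ is a symmetric convex body. We have $0\le Du(x,td)\le t\,Du(x,d)$ for $0<t\le1$.

LEMMA 1. *If $z\in x+\frac12B(u,x,r)$, then $\frac14B(u,x,r)\subset B(u,z,r)$.*

*Proof.* Subtract from $u$ a supporting affine function at $x$. Then $u\ge0$, and $u\le r$ on $x+B(u,x,r)$. Hence $Du(z,d)\le2r$ for $d\in\frac12B(u,x,r)$, and so $Du(z,d/2)\le r$. □

LEMMA 2. *Let $\mathcal U$ be a finite family of convex $A$-Lipschitz functions on $\overline X$, and let $r,\eta\in(0,1]$. Suppose that $x_l\in X$ and $u_l\in\mathcal U$ for $l=1,\dots,N$, and that the sets $x_l+\eta B(u_l,x_l,r)$ are disjoint. Then*

$$N\le Cr^{-n/2}|\mathcal U|^{1/2},$$

*where $C$ depends also on $A$ and $\eta$.*

*Proof.* Write $B_l=B(u_l,x_l,r)$, and consider the $r$-subdifferential

$$\Xi_l=\{\xi:\ u_l(z)\ge u_l(x_l)+\xi\cdot(z-x_l)-r\ \text{ for all }z\in\overline X\}.$$

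It is a convex body, and it lies in a ball of radius $C$ about $0$ because $X\subset\operatorname{int}\overline X$. Its support function is (Rockafellar, 1970, Section 23)

$$s_l(d)=\inf_{t>0}\frac{u_l(x_l+td)-u_l(x_l)+r}{t}.$$

Choose $\xi_l$ and an ellipsoid $J_l$ centered at $0$ with $\xi_l+J_l\subset\Xi_l\subset\xi_l+nJ_l$. We claim that the polar of $J_l$ satisfies

$$\frac r{2n}J_l^\circ\subset B_l.\tag{4}$$

Suppose that $b=s_l(d)+s_l(-d)<r$, and let $0<\gamma<r-b$. Choose $t>0$ with

$$u_l(x_l+td)-u_l(x_l)+r\le t(s_l(d)+\gamma).$$

Since $\Xi_l$ contains a subgradient of $u_l$ at $x_l$, the left side is at least $r-ts_l(-d)$. Thus $r\le t(b+\gamma)$, which gives $t\ge1$. By convexity, $u_l(x_l+d)-u_l(x_l)\le s_l(d)+\gamma$. Adding the same inequality for $-d$ and letting $\gamma\to0$ shows that $d\in B_l$. Since $b\le2n\max_{\zeta\in J_l}\zeta\cdot d$ and $B_l$ is closed, (4) follows. In particular,

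$$\operatorname{vol}(B_l)\operatorname{vol}(J_l)\ge cr^n.\tag{5}$$

Now fix $u\in\mathcal U$ and $\xi\in\mathbb R^n$, and let $I=\{l: u_l=u,\ \xi\in\xi_l+\frac12J_l\}$. For $l,l'\in I$ and $\zeta\in\frac12J_l$ we have $\xi+\zeta\in\Xi_l$ and $\xi\in\Xi_{l'}$. Adding the two defining inequalities gives $\zeta\cdot(x_{l'}-x_l)\le2r$. By (4), $x_{l'}-x_l\in8nB_l$.

Consequently, all differences of points indexed by $I$ lie in $16nB_I$, where $B_I=\bigcap_{l\in I}B_l$. The sets $x_l+\eta B_I$, $l\in I$, are disjoint, so a comparison of volumes gives $|I|\le(1+16n/\eta)^n$. Integrating over $\xi$ and summing over $u$, we get $\sum_l\operatorname{vol}(J_l)\le C|\mathcal U|$. Disjointness also gives $\sum_l\operatorname{vol}(B_l)\le\eta^{-n}\operatorname{vol}(\overline X)$. The lemma follows from (5) and the Cauchy–Schwarz inequality. □

From now on $M\ge2$ is an integer and $r_j=M^{-j}$. The constants in the lemmas do not depend on $M$ or $j$.

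DEFINITION 1. For each $j\ge1$ let $\mathcal U_j$ be a finite family of $A$-Lipschitz functions $u$ on $\overline X$ with $u-|\cdot|^2$ convex, where $A\ge2$. For each $x\in\operatorname{int}\overline X$ let $u_{j,x}\in\mathcal U_j$, and put $B_j(x)=B(u_{j,x},x,r_j)$. This system is *admissible with constant $A$* if, for all such $x$ and $j$,

(a) $B_j(x)\subset AB_j(z)$ whenever $z\in x+A^{-1}B_j(x)$;

(b) $B_j(x)\subset AB_i(x)$ for $1\le i\le j$;

(c) some $\lambda\in\Delta$ satisfies $e(z,\lambda)\le Ar_j$ for all $z\in x+A^{-1}B_j(x)$.

LEMMA 3. *An admissible system yields a partition process with*

$$|\mathcal P_j|\le Cj^nr_j^{-n/2}|\mathcal U_j|^{1/2}\qquad(j\ge1),$$

*where $C$ depends also on $A$. Every $S\in\mathcal P_j$ has diameter at most $\sqrt{r_j}$, and there is $\lambda_S\in\Delta$ with $e(\cdot,\lambda_S)\le Ar_j$ on $S$.*

*Proof.* Applying (a) first at $x$ and then at $z$, we obtain

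$$z\in x+A^{-2}B_j(x)\quad\Longrightarrow\quad A^{-1}B_j(x)\subset B_j(z)\subset AB_j(x).\tag{6}$$

Put $\eta=A^{-3}$ and $\eta'=\eta/(n(1+A^2))$. By John's theorem there are parallelotopes $Q_j(x)$ with

$$x+\frac\eta nB_j(x)\subset Q_j(x)\subset x+\eta B_j(x).$$

We call $x+\eta'B_j(x)$ the core of $Q_j(x)$.

For fixed $j$, choose points of $X$ successively, each outside the parallelotopes of the points chosen before. The cores are disjoint. Indeed, suppose that the core at $x'$ meets the core at an earlier point $x$. Two applications of (6) give $B_j(x')\subset A^2B_j(x)$, and so $x'\in x+\eta'(1+A^2)B_j(x)\subset Q_j(x)$, a contradiction. By Lemma 2, the procedure ends with a cover of $X$ by at most $Cr_j^{-n/2}|\mathcal U_j|^{1/2}$ parallelotopes. We call them the parallelotopes of level $j$.

Next, a parallelotope $Q_j(x)$ of level $j$ meets at most $C$ parallelotopes of any one level $i\le j$. To see this, let $z\in Q_j(x)\cap Q_i(x')$. By (b), $z\in x+A^{-2}B_i(x)$, so (6) gives

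$$A^{-2}B_i(x)\subset B_i(x')\subset A^2B_i(x).$$

The core of $Q_i(x')$ therefore lies in $x+2B_i(x)$ and has volume at least $c\operatorname{vol}B_i(x)$. Since the cores of level $i$ are disjoint, the assertion follows.

It remains to pass from covers to partitions. For a parallelotope $Q$ of level $i$, let $\mathcal H(Q)$ consist of the facet inequalities of all parallelotopes of level $i$ that meet $Q$, including $Q$. Then $|\mathcal H(Q)|\le C$. Given $z\in X$, let $Q$ be the first parallelotope of level $i$ containing $z$. Define the *$i$-cell* of $z$ as the set of points of $X$ that satisfy exactly the same inequalities of $\mathcal H(Q)$ as $z$.

This cell is convex, being the intersection of $X$ with closed and open halfspaces. For each of its points, $Q$ is again the first parallelotope of level $i$ containing that point. Hence the $i$-cells partition $X$. Let $\mathcal P_j$ be the common refinement of these partitions for $i=1,\dots,j$.

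Each member of $\mathcal P_j$ lies in a parallelotope $Q$ of level $j$. This gives $\lambda_S$ by (c). It also gives the diameter bound, since $|d|\le\sqrt{r_j}$ on $B_j(x)$. Finally, collect the families $\mathcal H(Q')$ for all $Q'$ of level at most $j$ that meet $Q$. They contain at most $Cj$ inequalities, whose truth values at a point of $X\cap Q$ determine its member of $\mathcal P_j$. An arrangement of $Cj$ hyperplanes in $\mathbb R^n$ has $O(j^n)$ faces, so $Q$ contains at most $Cj^n$ members of $\mathcal P_j$. □

To construct an admissible system, we record the shapes of the sets $\Lambda(x,r)$ by nondegenerate ellipsoids in $\mathbb R^m$. Write $sE$ for the dilation of $E$ about its center. If $E\subset E'$ and $s\ge1$, then $sE\subset sE'$, because $b+sv=\frac{s+1}2(b+v)-\frac{s-1}2(b-v)$. Hence

$$\delta(E,E')=\min\{s\ge1: E\subset sE',\ E'\subset sE\}$$

satisfies $\delta(E,E'')\le\delta(E,E')\delta(E',E'')$. Fix a maximal family $\mathcal E$ of ellipsoids with $\delta>2$ between distinct members. For every ellipsoid $E$ there is then $E'\in\mathcal E$ with $\delta(E,E')\le2$.

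LEMMA 4. *For every ellipsoid $E$ and every $t\ge2$, at most $Ct^\kappa\log t$ members $E'$ of $\mathcal E$ satisfy $E'\subset E\subset tE'$.*

*Proof.* Since $\delta$ is affinely invariant, we may assume that $E$ is the unit ball. Write each such $E'$ as $g_{E'}(E)$, where $g_{E'}(\lambda)=T\lambda+b$. Then $|b|\le1$, and the singular values of $T$ lie in $[1/t,1]$.

Let $V$ be a compact neighborhood of the identity in the affine group with $\delta(g(E),E)\le\sqrt2$ for $g\in V$. The sets $g_{E'}V$ are disjoint. They have the same positive measure for the left Haar measure $|\det T|^{-m-1}dT\,db$. On all of them, $|b|\le C$ and the singular values $s_1\ge\dots\ge s_m$ lie in $[c/t,C]$.

In singular value coordinates, $dT$ has density proportional to $\prod_{i<l}(s_i^2-s_l^2)\le\prod_is_i^{2(m-i)}$. The total measure is thus at most

$$C\prod_{i=1}^m\int_{c/t}^Cs^{m-2i-1}\,ds\le C\,t^{\sum_{i>m/2}(2i-m)}\log t=Ct^\kappa\log t.\qquad\square$$

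For $x\in\overline X$ and $0<r\le1$, let $\lambda^*$ minimize $f(x,\cdot)$. By convexity and $e\le1$,

$$\lambda^*+r(\Delta-\lambda^*)\subset\Lambda(x,r),\qquad \Lambda(x,sr)\subset\lambda^*+s(\Lambda(x,r)-\lambda^*)\quad(s\ge1).\tag{7}$$

Let $J$ be a John ellipsoid of $\Lambda(x,r)$, and choose $E(x,r)\in\mathcal E$ with $\delta(E(x,r),\frac12J)\le2$. With $\beta=4m$ we obtain

$$E(x,r)\subset\Lambda(x,r)\subset\beta E(x,r),\qquad \Lambda(x,sr)\subset2s\beta E(x,r)\quad(s\ge1).\tag{8}$$

Since $\Lambda(x,1)=\Delta$, we take $E(x,1)$ independent of $x$.

Lemma 4, applied to $tE$ and $t^2$, shows that at most $Ct^{2\kappa+1}$ members $E'$ of $\mathcal E$ satisfy $\delta(E,E')\le t$. So $\sum_{E'\in\mathcal E}\delta(E,E')^{-q}\le C$ for $q=2\kappa+2$. For $E\in\mathcal E$ with $E\subset\Delta$, define

$$U_E(x)=\sup_{\lambda\in E}f(x,\lambda),\qquad W_E=\sum_{E'\in\mathcal E,\ E'\subset\Delta}\delta(E,E')^{-q}\,U_{E'}.$$

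The series converges uniformly on $\overline X$, and $W_E$ is convex and $C$-Lipschitz. Since all second differences are nonnegative,

$$DU_{E'}\le\delta(E,E')^q\,DW_E,\qquad DW_{E'}\le\delta(E,E')^q\,DW_E.\tag{9}$$

The next lemma is the main step. It says that the shape of $\Lambda(x,r)$ is stable on a Macbeath region of the single convex function $W_E$.

LEMMA 5. *There are $c_0\in(0,\frac12]$ and $C_0\ge1$, depending only on $m$, with the following property. Let $x\in\operatorname{int}\overline X$, $0<r\le1$, $E=E(x,r)$ and $z\in x+c_0B(W_E,x,r)$. Then*

$$e(z,\cdot)\le C_0r\ \text{ on }E,\qquad \delta(E,E(z,r))\le C_0.$$

*Proof.* Choose affine coordinates in which $E$ is the unit ball. Replace $f$ by $(f-w(x))/r$, so that $r=1$ and $w(x)=0$. Put

$$R=26\beta,\qquad t=\frac1{4R+9},\qquad c_0=t(4R+8)^{-q}.$$

Write $z=x+td$. By (9),

$$DU_{E'}(x,d)\le1\quad\text{whenever }E'\in\mathcal E,\ E'\subset\Delta,\ \delta(E,E')\le4R+8.\tag{10}$$

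Let $\ell=\frac12(U_E(x+d)-U_E(x-d))$, and put $g(s,\lambda)=f(x+sd,\lambda)-s\ell$ for $|s|\le1$. Since $U_E(x)\le1$, (10) gives $g(\pm1,\cdot)\le2$ on $E$. By convexity in $s$ and $g(0,\cdot)\ge0$, we get $|g|\le2$ on $[-1,1]\times E$. Convexity on the segment from $-\lambda/|\lambda|$ through $0$ to $\lambda$ then gives

$$g(s,\lambda)\ge-2-4|\lambda|\qquad(|s|\le1,\ \lambda\in\Delta).\tag{11}$$

Also, by (8), $g(0,\lambda)>6$ whenever $|\lambda|>12\beta$.

The set $T=\{\lambda\in\Delta:g(t,\lambda)\le3\}$ is convex and contains $E$. We claim that $T\subset RE$. Otherwise $T$ contains a point $b$ with $|b|=R$, and hence the ball of radius $\frac12$ about $b/2$. Choose $E'\in\mathcal E$ within $\delta\le2$ of the concentric ball of radius $\frac14$. Then $E'\subset T$, $\delta(E,E')\le4R+8$, and $12\beta<|\lambda|\le R$ on $E'$.

The convex function $U(s)=\sup_{E'}g(s,\cdot)$ therefore satisfies $U(0)\ge6$, $U(t)\le3$ and, by (11), $U(1)\ge-2-4R$. On the other hand, convexity and (10) give

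$$\frac{U(t)-U(0)}t\ge U(0)-U(-1)\ge U(1)-U(0)-1.$$

Thus $U(t)\ge6(1-t)-t(3+4R)=5$. This contradiction proves the claim.

By the claim and (11), the minimum of $g(t,\cdot)$ on $\Delta$ lies in $[-2-4R,2]$. Since $e(z,\cdot)$ is $g(t,\cdot)$ minus this minimum, we obtain

$$E(z,1)\subset\Lambda(z,1)\subset T\subset RE,\qquad E\subset\Lambda(z,4+4R)\subset(8+8R)\beta E(z,1).\qquad\square$$

LEMMA 6. *There is an admissible system with $A\le C$ and $|\mathcal U_j|\le(CM^\kappa\log M)^j$.*

*Proof.* Define

$$u_{j,x}=|\cdot|^2+\sum_{i=1}^j\frac{r_j}{r_i}\,W_{E(x,r_i)}.$$

These functions are $C$-Lipschitz, since $\sum_{i\le j} r_j/r_i\le2$. The quantity $Du_{j,x}(x,d)/r_j$ is nondecreasing in $j$, which gives (b).

For $i\le j$ we have $B_j(x)\subset B(W_{E(x,r_i)},x,r_i)$. So if $z\in x+c_0B_j(x)$, Lemma 5 applies at every level $i\le j$. At level $j$ it gives (c). Together with (9) it gives $Du_{j,z}\le C_0^qDu_{j,x}$. By Lemma 1,

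$$B_j(z)\supset C_0^{-q}B(u_{j,x},z,r_j)\supset\tfrac14C_0^{-q}B_j(x),$$

which is (a).

The function $u_{j,x}$ is determined by the sequence $E(x,r_1),\dots,E(x,r_j)$. By (8),

$$E(x,r_i)\subset\beta E(x,r_{i-1})\subset2\beta^2M\,E(x,r_i).$$

By Lemma 4, each term has at most $CM^\kappa\log M$ possible values once its predecessor is fixed. □

Under the growth condition (3), it is enough to record one point of $\Lambda(x,r)$.

LEMMA 7. *If (3) holds for all $x\in\overline X$, there is an admissible system with $A\le C$ and $|\mathcal U_j|\le Cr_j^{-m}$, where $C$ depends also on $\Gamma$.*

*Proof.* For $0\le t\le1$ we have

$$f\big((1-t)x+tx',(1-t)\lambda+t\lambda'\big)\le(1-t)f(x,\lambda)+tf(x',\lambda')+C|x-x'||\lambda-\lambda'|.\tag{12}$$

Indeed, fix $y$ and write $h=(h_i(x,y))_i$ and $h'=(h_i(x',y))_i$. By convexity of the $h_i(\cdot,y)$, the expression maximized on the left is at most

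$$\big((1-t)\lambda+t\lambda'\big)\cdot\big((1-t)h+th'\big)=(1-t)\lambda\cdot h+t\lambda'\cdot h'-t(1-t)(\lambda-\lambda')\cdot(h-h'),$$

and (12) follows from the Lipschitz property.

By (7) and (8), $\frac12E(x,r)$ contains a ball of radius $cr$. It therefore contains a point $a(x,r)$ of a grid that depends only on $r$ and has at most $Cr^{-m}$ points in $\Delta$. Define

$$u_{j,x}=|\cdot|^2+f(\cdot,a(x,r_j)),\qquad B^\lambda(x,r)=B(|\cdot|^2+f(\cdot,\lambda),x,r).$$

The bound on $|\mathcal U_j|$ is clear. We prove two statements, in which $a=a(x,r)$:

$$d\in B^a(x,r)\ \Longrightarrow\ e(x+d,a)\le Cr;\tag{13}$$

$$s\ge1,\ e(x,b)\le sr\ \Longrightarrow\ B^b(x,r)\subset C(s)B^a(x,r).\tag{14}$$

For (13), let $\lambda\in\Delta$ and $b=(\lambda+a)/2$. By (12),

$$2w(x)+2e(x,b)\le f(x+d,\lambda)+f(x-d,a)+C|d||b-a|.$$

Here $|d|\le\sqrt r$, and (3) gives $|b-a|\le\Gamma\sqrt{e(x,b)+r}$. So the last term is at most $e(x,b)+Cr$. Since $d\in B^a(x,r)$ and $e(x,a)\le r$, we also have $f(x-d,a)\le2w(x)+3r-f(x+d,a)$. Hence $f(x+d,a)\le f(x+d,\lambda)+Cr$ for every $\lambda$, which is (13).

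For (14), let $E=E(x,r)$. We have $a\in\frac12E$ and $b\in2s\beta E$. With $t=1/(2+4s\beta)$ we can thus write $a=(1-t)a'+tb$, where $a'\in E$. For $d\in B^b(x,r)$, (12) and (3) give

$$f(x\pm td,a)\le(1-t)f(x,a')+tf(x\pm d,b)+C\sqrt s\,r.$$

Add these two inequalities and subtract $2f(x,a)\ge2w(x)$. This shows that the second difference of $|\cdot|^2+f(\cdot,a)$ at $x$ with step $td$ is at most $C(s)r$. Shrinking the step proves (14).

Now (13) gives (c). Property (b) follows from (14) with $r=r_i$ and $b=a(x,r_j)$. For (a), let $z\in x+\frac12B_j(x)$ and $b=a(x,r_j)$. Lemma 1 gives $\frac14B_j(x)\subset B^b(z,r_j)$, and (13) gives $e(z,b)\le Cr_j$. By (14) at $z$, $B^b(z,r_j)\subset CB_j(z)$. □

We can now prove the convergence results. In Theorems 1–3 the constants may depend on the problem and on $\rho,\rho',\theta$, but not on $k$ or $\varepsilon$.

THEOREM 1. *Assume (A1), and fix $\rho>0$ and $\theta>\theta_0$. There is an exhaustive partition process for which the algorithm has the following properties.*

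*(i) At every iteration,*

$$\Phi_\rho(x^k,y^k)-\mu_k\le CN_k^{-1/\theta}.$$

*(ii) If (A2) holds, then*

$$\max\big\{v^*-\mu_k,\ |F(x^k,y^k)-v^*|,\ G^+(x^k,y^k)\big\}\le CN_k^{-1/\theta}.$$

*(iii) If the algorithm does not stop, then $\mu_k\to v^*$, with or without (A2). The closures of any infinite nested sequence of selected sets shrink to a point $x^*\in X^*$. Thus $(x^*,y^*)$ solves (P) whenever $y^*$ solves the convex program obtained by fixing $x=x^*$.*

*Proof.* We use the functions (2). We first obtain an exhaustive process with

$$|\mathcal P_j|\le Cr_j^{-\theta},\qquad e(\cdot,\lambda_S)\le Cr_j\ \text{ on each }S\in\mathcal P_j.\tag{15}$$

For $j=0$ any $\lambda_X$ will do. If $n\le\kappa$, intersect $X$ with nested grids of half-open cubes of side $r_j$, and let $\lambda_S$ be optimal at some point of $S$. Then (15) holds because $e$ is Lipschitz in $x$. If $n>\kappa$, Lemmas 3 and 6 give the second part of (15) and

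$$|\mathcal P_j|\le Cj^n\big(CM^{\theta_0}\sqrt{\log M}\big)^j.$$

The first part follows by fixing $M$ large enough.

(i) For a set $S$ of depth $j$, (15) and continuity in $x$ give

$$\Phi_\rho(x_S,y_S)=\psi(x_S)\le\varphi(x_S,\lambda_S)+Cr_j\le\mu(S)+Cr_j.$$

Let $j$ be the greatest depth among $S^0,\dots,S^k$. All these sets have bounds at most $\mu_k$, so

$$\Phi_\rho(x^k,y^k)\le\mu_k+Cr_j.\tag{16}$$

Every set generated so far has depth at most $j+1$. Hence $N_k\le\sum_{i\le j+1}|\mathcal P_i|\le Cr_j^{-\theta}$, and (i) follows.

(ii) At $(x^k,y^k)$, (A2) and (i) give

$$v^*\le F+\rho'G^+\le F+\rho G^+\le\mu_k+CN_k^{-1/\theta}\le v^*+CN_k^{-1/\theta}.$$

This bounds $v^*-\mu_k$ and $(\rho-\rho')G^+$, and then $|F-v^*|$.

(iii) An infinite run contains an infinite nested sequence of selected sets, by König's lemma. Let $S_l$ be any such sequence. By exhaustiveness, the closures shrink to a point $x^*\in X$. For any $t>0$, apply (1) at $x^*$ with $t$ in place of $\rho$. With (A1) this gives

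$$v^*\ge\mu(S_l)\ge\min_{y\in Y}\Phi_t(x^*,y)-(1+t)L\operatorname{diam}S_l.$$

Let $l\to\infty$ and then $t\to\infty$. By compactness and lower semicontinuity, $\min_y\Phi_t(x^*,y)$ increases to the value of the convex program at $x^*$, taken as $+\infty$ if that program is infeasible. This value is at least $v^*$, so it equals $v^*$, and $\mu(S_l)\to v^*$. □

Part (iii) is the qualitative conclusion of Thoai (2002); see also Tuy (2005). The new assertions are the rates.

THEOREM 2. *Assume (A1), (A2) and (A3). There is an exhaustive partition process for which Theorem 1 holds with $N_k^{-1/\theta}$ replaced by*

$$\left(\frac{(\log 2N_k)^n}{N_k}\right)^{1/\theta_1}.$$

*Proof.* Take $M=2$. If $n\le m$, use grids of cubes as before. Suppose that $n>m$, and let $\Omega\subset\overline X$ be an open neighborhood of $X^*$ on which (3) holds.

By (A2), the continuous function $\psi$ has minimum $v^*$ on $X$, attained exactly on $X^*$. Also $\mu(S)\ge\psi(x)-C\operatorname{diam}S$ for $x\in S$. We can therefore begin by dividing $X$ along a grid of half-open cubes so fine that each piece $S$ is of one of two kinds: either the closed concentric cube of twice the side lies in $\Omega$, or $\mu(S)>v^*$.

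Pieces of the second kind are never selected, and we assign them any exhaustive refinement. To each piece $S$ of the first kind apply Lemmas 7 and 3, with the closure of $S$ and the doubled cube in place of $X$ and $\overline X$. Intersect the resulting sets with $S$.

Let $j$ be the greatest depth among $S^0,\dots,S^k$. Then (16) holds, and $N_k\le C(j+1)^nr_j^{-\theta_1}$. If $r_j\le N_k^{-1/\theta_1}$, the required bound is immediate. Otherwise $j+1\le C\log2N_k$, and it follows from the estimate of $N_k$. Parts (ii) and (iii) follow as before. □

REMARK 1. Under (A2), a standard regularity condition implies (A3). Suppose that the data are $C^2$ near $\overline X\times Y$. Suppose also that at every optimal solution $y\in\operatorname{int}Y$ and the $y$-gradients of the active constraints are linearly independent.

For $x$ near $X^*$, take a saddle point $(y,\lambda^*)$ in (1). By compactness, $(x,y)$ is near the optimal set, so $y$ stays away from the boundary of $Y$. For $\lambda=\lambda^*+\zeta\in\Delta$, the function $\sum_i\lambda_iH_i(x,\cdot)$ has value $\psi(x)-\sum_i|\zeta_i|(\psi(x)-H_i)$ and gradient $\rho\sum_{i\ge1}\zeta_i\nabla_yG_i$ at $y$. A gradient step with a small fixed step size gives

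$$e(x,\lambda)\ge\sum_{i\ge1}\zeta_i^2\big(\psi(x)-H_i(x,y)\big)+c\Big|\sum_{i\ge1}\zeta_i\nabla_yG_i(x,y)\Big|^2.$$

At optimal solutions $\psi-H_i=\rho|G_i|$, so this quadratic form is positive definite there, and uniformly so nearby. This proves (3).

Without (A2), accuracy can be measured against the relaxed value

$$v(\varepsilon)=\min\{F(x,y):\ G^+(x,y)\le\varepsilon,\ x\in X,\ y\in Y\},$$

which tends to $v^*$ as $\varepsilon\to0$.

THEOREM 3. *Assume only (A1). For every $\varepsilon\in(0,\frac12]$ there is a partition of $X$ into at most $C\varepsilon^{-\theta_0}\sqrt{\log(1/\varepsilon)}$ convex sets $S$, each satisfying $\mu(S)\ge v(\varepsilon)-\varepsilon$.*

*Proof.* Put $\tau=v(\varepsilon)-\varepsilon$, $H_0=F-\tau$ and $H_i=G_i$. Then $\max_iH_i\ge\varepsilon$ on $X\times Y$, so $\psi\ge\varepsilon$ on $X$. Since $\tau$ stays in a bounded interval, the constants of the lemmas are independent of $\varepsilon$.

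Use Lemmas 3 and 6 with $j=1$ and $M=\lceil C/\varepsilon\rceil$, or a grid of cubes if $n\le\kappa$. We obtain a partition of the stated size with $e(\cdot,\lambda_S)\le\varepsilon/2$ on each $S$. For $\lambda=\lambda_S$ it follows that

$$\lambda_0(F-\tau)+\sum_{i\ge1}\lambda_iG_i\ge\varepsilon/2\quad\text{on }S\times Y.$$

If $\lambda_0>0$, the multipliers $\sigma_i=\lambda_i/\lambda_0$ give $\mu(S)\ge\tau$. If $\lambda_0=0$, taking $\sigma_i=t\lambda_i$ with $t\to\infty$ gives $\mu(S)=+\infty$. □

THEOREM 4. *For all $n,m\ge1$ there is a problem (P) with polynomial data and $p=\min\{n,m\}$ that satisfies Slater's condition at every $x$ and, for large $\rho$, (A1)–(A3), and for which every run of the algorithm satisfies*

$$v^*-\mu_k\ge cN_k^{-1/\theta_1}.$$

*If all partition sets are axis-parallel rectangles, or if each contains a ball whose radius is a fixed fraction of its diameter, then $v^*-\mu_k\ge cN_k^{-1/n}$, with $c$ depending also on that fraction.*

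*Proof.* Let $X=[1,2]^n$, $\overline X=[\frac12,3]^n$ and $Y=[-1,1]^p$. Put $g_1(x)=|x|^2$ and $g_i(x)=x_i$ for $2\le i\le p$, and define

$$F(x,y)=-\sum_{i\le p}g_i(x)y_i,\qquad G_i=y_i\quad(i\le p),\qquad G_i=-1\quad(i>p).$$

Then $v^*=0$, and (A1) and Slater's condition hold. The minimum of the Lagrangian over $Y$ is

$$-\sum_{i\le p}|\sigma_i-g_i(x)|-\sum_{i>p}\sigma_i.\tag{17}$$

On $\overline X$ we have $g_i>0$ and $\sum_ig_i\le12n$. So for $\rho>12n$, (A2) holds with $\rho'=12n$. Also (17) gives $\operatorname{diam}\Lambda(x,r)\le C\min\{r,1\}$, which implies (A3).

Put $\varepsilon=-\mu_k$, and let $S$ be any set in the list. Since $\mu(S)\ge-\varepsilon$, (17) shows that each $g_i$ varies by at most $2\varepsilon$ on $S$. For $x,x'\in S$, convexity of $S$ gives

$$\tfrac12|x-x'|^2=g_1(x)+g_1(x')-2g_1\big(\tfrac{x+x'}2\big)\le4\varepsilon.$$

Thus $x_{p+1},\dots,x_n$ range over intervals of length at most $\sqrt{8\varepsilon}$, while $x_2,\dots,x_p$ range over intervals of length at most $2\varepsilon$. When $x_2,\dots,x_n$ are fixed, $x_1$ ranges over an interval of length at most $\varepsilon$, because $\partial g_1/\partial x_1\ge2$ on $X$. Hence $\operatorname{vol}(S)\le C\varepsilon^{(n+p)/2}=C\varepsilon^{\theta_1}$. The list covers $X$ and has at most $N_k$ members, which proves the first assertion.

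The bound on the variation of $g_1$ also shows that every axis-parallel rectangle in $S$ has sides at most $\varepsilon$, and that every ball in $S$ has radius at most $\varepsilon/2$. In both special cases $\operatorname{vol}(S)\le C\varepsilon^n$, which proves the second assertion. □

## 4. Conclusions

For partly convex programs with compact domains and data satisfying (A1), the speed of the duality bound method depends on the shape of the partition sets. Rectangles and sets of bounded eccentricity have worst-case exponent $n$. Convex sets adapted to the dual function achieve every exponent above $\theta_0$, which is $n/2+O(1)$ for fixed $m$ and does not depend on $p$. The error is measured against the penalized or the relaxed problem in general, and against $v^*$ under (A2).

By Theorem 4, the infimum of the attainable exponents is exactly $(n+\min\{n,m\})/2$ when $m\le2$ or $m\ge n$. Under (A2) and (A3) the same is true for all $m$.

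Two questions remain open. For $3\le m<n$ and without (A3), we have shown only that the optimal exponent lies between $\theta_1$ and $\theta_0$. Also, our partitions are defined through the dual function, and we have not bounded the arithmetic cost of finding them.
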